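# Exact $\ell_1$ penalty for nonnegative orthogonal constraints without the no-zero-row assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a function with Lipschitz gradient over the nonnegative $n\times r$ matrices with orthonormal columns. Qian, Pan and Xiao proved that penalizing the $\ell_1$-norm of the negative part on the Stiefel manifold is exact, provided that no global minimizer has a zero row when $n>r>1$. We remove this assumption and obtain a threshold that is independent of $n$ and $r$ and optimal up to an absolute factor. The proof rests on a global Lipschitzian error bound for the convex hull of the feasible set; no such bound holds for the set itself. We also determine which powers of the penalty are exact for objectives with Hölder gradient. Finally, we show that for a sufficiently large, explicit parameter the penalty problem has no infeasible local minimizer in an explicit neighborhood of the feasible set.

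## 1. Introduction

For $n\ge r\ge1$, write ${\rm St}(n,r)=\{X\in\mathbb R^{n\times r}\mid X^\top X=I_r\}$ and $\mathcal S_+^{n,r}=\{X\in{\rm St}(n,r)\mid X\ge0\}$. We consider the problem
$$
f^*:=\min_{X\in\mathcal S_+^{n,r}}f(X),\tag{1.1}
$$
where, unless stated otherwise, $f$ has a locally Lipschitz gradient on an open set containing ${\rm St}(n,r)$. Nonnegative principal component analysis, orthogonal nonnegative matrix factorization and quadratic assignment all have this form [3, 8]. One way to make manifold methods applicable is to keep the orthogonality constraint and penalize the signs:
$$
\min_{X\in{\rm St}(n,r)}\Phi_\rho(X):=f(X)+\rho\,\vartheta(X),\qquad \vartheta(X):=\sum_{i,j}\max(0,-X_{ij}).\tag{1.2}
$$
We call a penalty *exact* if, for all large $\rho$, the penalty problem has the same global minimizers as (1.1).

### 1.1. Related works

Qian, Pan and Xiao [8, Theorem 1] proved that (1.2) is exact when $n=r$ or $r=1$. For $n>r>1$ they proved it under the assumption that no global minimizer has a zero row. Their proof uses a local Lipschitzian error bound, which can fail at points with zero rows. They also state that the assumption cannot be removed. However, the objective in their Example 1 contains the nondifferentiable term $-\min\{X_{31},X_{32}\}$, so that example does not settle the question for the smooth objectives of their paper.

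Chen, He and Zhang [1] later proved the global bound
$$
{\rm dist}(X,\mathcal S_+^{n,r})\le5r^{3/4}\big(\|\max(0,-X)\|_F^{1/2}+\|X^\top X-I_r\|_F^{1/2}\big)
$$
and showed that the exponent $1/2$ is optimal for $n>r>1$. This gives exact penalties for Lipschitz objectives with no assumption on zero rows, but the penalties contain square roots and are not Lipschitz. Jiang, Meng, Wen and Chen [3] and Liu, Liu, Ma, Shao and So [4] study different penalties, which keep nonnegativity and relax orthogonality. Wang, Liu and Chen [9] review these approaches and propose a feasible method.

We borrow several ideas. Measuring the overlap of nonnegative columns through the row sums comes from [3, 4]. Turning a quadratic majorant into a linear one on a set of constant norm is standard; see [9]. Unbiased randomized rounding goes back at least to Raghavan and Thompson [6]. For complementarity constraints, related exact penalty results are due to Mangasarian and Pang [5], and Hu and Ralph [2] analyze penalty problems through second-order conditions.

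### 1.2. Our contributions

The first contribution is that (1.2) is exact for every objective with locally Lipschitz gradient (Theorem 1). Neither the assumption of [8] nor the square root of [1] is needed. If $L$ is a smoothness constant of $f$, it suffices to take
$$
\rho>10\,\Gamma,\qquad\Gamma:=\max_{X\in{\rm St}(n,r)}\ \max_{k}\big\|(\nabla f(X)-LX)_{\cdot k}\big\|.\tag{1.3}
$$
Instead of comparing $X$ with its nearest feasible point, we compare it with a random feasible point. The bias and the variance of this point are both $O(\vartheta(X))$, with absolute constants. The same construction shows that, for $n>r>1$, the penalty $\vartheta^q$ is exact for all objectives with $\alpha$-Hölder gradient if and only if $q\le(1+\alpha)/2$ (Theorem 2).

The second contribution concerns local minimizers. Every local minimizer of (1.1), with or without zero rows, is a local minimizer of (1.2) above an explicit threshold (Theorem 3). Conversely, if $\rho>20\sqrt n\,\Gamma$, then every local minimizer of (1.2) with $\vartheta(X)\le1/(20n)$ is feasible (Theorem 4). The converse statement in [8, Corollary 2] assumes this feasibility. Theorem 4 needs a second-order argument, because it is false for stationary points.

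### 1.3. Notation

We write $X_{i\cdot}$ and $X_{\cdot k}$ for rows and columns, $e_k$ for coordinate vectors, and $e$ for the all-ones vector. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_1$ is the entrywise $\ell_1$-norm. We put $\|X\|_{2,1}=\sum_k\|X_{\cdot k}\|$, so that $\|X\|_F\le\|X\|_{2,1}\le\|X\|_1$.

For $X\in{\rm St}(n,r)$ we always write
$$
P=\max(X,0),\quad N=\max(-X,0),\quad p_i=\|P_{i\cdot}\|_1,\quad\nu_i=\|N_{i\cdot}\|_1.
$$
Thus $\vartheta(X)=\sum_i\nu_i$. Each row of $X$ has Euclidean norm at most $1$. The linear map $\Pi_X$ projects the $k$th column of a matrix orthogonally onto $X_{\cdot k}^\perp$, for each $k$. It increases neither $\|\cdot\|_F$ nor $\|\cdot\|_{2,1}$.

## 2. Preliminaries

### 2.1. Linear majorants on the Stiefel manifold

Fix $L\ge0$ such that
$$
f(Y)\le f(X)+\langle\nabla f(X),Y-X\rangle+\tfrac L2\|Y-X\|_F^2\qquad\forall X,Y\in{\rm St}(n,r).\tag{2.1}
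$$
Such a constant exists. Indeed, $\nabla f$ is Lipschitz on a compact $\varepsilon$-neighborhood of ${\rm St}(n,r)$, which gives (2.1) when $\|Y-X\|_F\le\varepsilon$. Boundedness of $f$ and $\nabla f$ gives it for the other pairs.

Define $\Gamma$ by (1.3). Let $L_f$ be a common upper bound for $\|\nabla f\|_F$ on ${\rm St}(n,r)$ and for the Lipschitz constant of $f$ on ${\rm St}(n,r)$.

**Lemma 1.** Let $X\in{\rm St}(n,r)$ and $W=\nabla f(X)-LX$. Then $f(Y)\le f(X)+\langle W,Y-X\rangle$ for all $Y\in{\rm St}(n,r)$. Consequently, every random $Y\in{\rm St}(n,r)$ satisfies
$$
\mathbb E f(Y)\le f(X)+\Gamma\|\mathbb EY-X\|_{2,1}.
$$

*Proof.* Since $\|Y\|_F=\|X\|_F$, we have $\|Y-X\|_F^2=-2\langle X,Y-X\rangle$. Substituting this in (2.1) gives the first claim. The second follows because the columns of $W$ have norm at most $\Gamma$. ∎

### 2.2. Normalization of columns

The next two lemmas show that normalization is linear up to a quadratic error, even when some columns vanish.

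**Lemma 2.** Let $x,y$ be unit vectors and $z=ty$ with $t\ge0$. Then
$$
\|y-x-(I-xx^\top)(z-x)\|\le2\|z-x\|^2.
$$

*Proof.* Put $c=\langle x,y\rangle$ and $d=\|z-x\|$. Then $d\ge|1-t|$ and $d^2=(t-c)^2+1-c^2$. The vector on the left equals $(1-t)(y-cx)-(1-c)x$, so its squared norm is
$$
(1-t)^2(1-c^2)+(1-c)^2.
$$
If $c\ge0$, then $1-c\le1-c^2\le d^2$, and this expression is at most $2d^4$. If $c<0$, then $d\ge1$, and it is at most $d^2[(1-c^2)+(1-c)^2]\le4d^2\le4d^4$. ∎

**Lemma 3.** Let $X\in{\rm St}(n,r)$, and let $Z\ge0$ be an $n\times r$ matrix with at most one nonzero entry in each row. There is $Y\in\mathcal S_+^{n,r}$ with
$$
\|Y-X-\Pi_X(Z-X)\|_{2,1}\le2.8\,\|Z-X\|_F^2.
$$
If $Z$ has no zero column, one can obtain $Y$ by normalizing the columns of $Z$, and replace $2.8$ by $2$.

*Proof.* The number $m$ of zero columns of $Z$ is at most $\|Z-X\|_F^2$. Normalize the nonzero columns, and then fill the zero columns one at a time as follows.

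If the current matrix has a zero row $i$, fill the column with $e_i$. Otherwise its $n\ge r$ nonzero entries lie in at most $r-1$ columns, so some column has at least two of them. The smallest nonzero entry $b$ of that column, say in row $i$, is at most $1/\sqrt2$. Delete this entry and renormalize the column, which moves it by $(2-2\sqrt{1-b^2})^{1/2}<0.8$. Then fill the zero column with $e_i$.

The result is some $Y\in\mathcal S_+^{n,r}$. Let $Y'_{\cdot k}=Z_{\cdot k}/\|Z_{\cdot k}\|$ if $Z_{\cdot k}\ne0$, and $Y'_{\cdot k}=Y_{\cdot k}$ otherwise. Then $\|Y-Y'\|_{2,1}\le0.8m$. Applying Lemma 2 to each column gives $\|Y'-X-\Pi_X(Z-X)\|_{2,1}\le2\|Z-X\|_F^2$. Add the two estimates. ∎

### 2.3. Overlap of the positive parts

**Lemma 4.** For $X\in{\rm St}(n,r)$, let $V(X)=\sum_i(p_i^2-\|P_{i\cdot}\|^2)$. Then
$$
\sum_i\nu_i(2p_i-\nu_i)\le V(X)\le2\vartheta(X)\big(1+2\vartheta(X)\big).
$$

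*Proof.* The identity $\sum_i(p_i-\nu_i)^2=\|Xe\|^2=r=\|P\|_F^2+\|N\|_F^2$ gives
$$
V(X)=2\sum_ip_i\nu_i-\sum_i(\nu_i^2-\|N_{i\cdot}\|^2).
$$
This proves the lower bound. It also shows that $V(X)\le2p\,\vartheta(X)$, where $p=\max_ip_i$. Finally, $p^2\le1+V(X)\le1+2p\,\vartheta(X)$, so $p\le1+2\vartheta(X)$. ∎

## 3. Error bound and global exact penalties

We first construct the random feasible point described in Section 1.2.

**Proposition 1.** For every $X\in{\rm St}(n,r)$ there is a random $Y\in\mathcal S_+^{n,r}$, taking finitely many values, such that $Y=X+U+B$ with
$$
\mathbb EU=0,\qquad\mathbb E\|U\|_F^2\le2\vartheta(X),\qquad\mathbb E\|B\|_{2,1}\le10\vartheta(X).
$$
In particular,
$$
\min_{C\in{\rm conv}\,\mathcal S_+^{n,r}}\|C-X\|_{2,1}\le\|\mathbb EY-X\|_{2,1}\le10\,\vartheta(X).\tag{3.1}
$$

*Proof.* Put $s_i=\max(0,p_i-\nu_i)$. Define $Q_{i\cdot}=(s_i/p_i)P_{i\cdot}$, with $Q_{i\cdot}=0$ if $p_i=0$. Then $\|P_{i\cdot}-Q_{i\cdot}\|_1\le\nu_i$. Since $P-Q$ and $N$ have disjoint supports,
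$$
\|X-Q\|_1\le2\vartheta(X),\qquad\|X_{i\cdot}-Q_{i\cdot}\|\le\sqrt2\,\nu_i.\tag{3.2}
$$
We also have
$$
\|X_{i\cdot}\|^2-\|Q_{i\cdot}\|^2\le2\nu_i.\tag{3.3}
$$
To see this, let $\pi=\|P_{i\cdot}\|\le1$. If $\nu_i\le\pi$, the left side is at most $\pi^2+\nu_i^2-(\pi-\nu_i)^2=2\pi\nu_i$. If $\nu_i>\pi$, it is at most $\|X_{i\cdot}\|\le\pi+\nu_i<2\nu_i$.

Define a random matrix $Z$ with independent rows. If $s_i=0$, put $Z_{i\cdot}=0$. Otherwise let $Z_{i\cdot}=s_ie_k^\top$ with probability $Q_{ik}/s_i$. Then $\mathbb EZ=Q$, and every realization satisfies
$$
\|Z\|_F^2=\sum_is_i^2\le\|Xe\|^2=\|X\|_F^2.
$$
Together with (3.2) and (3.3), this yields
$$
\mathbb E\|Z-Q\|_F^2\le\|X\|_F^2-\|Q\|_F^2\le2\vartheta(X),
$$
$$
\mathbb E\|Z-X\|_F^2\le2\langle X,X-Q\rangle\le2\sqrt2\,\vartheta(X).
$$
For each realization of $Z$, choose $Y$ by Lemma 3. Set $U=\Pi_X(Z-Q)$ and $B=Y-X-U$. The assertions on $U$ follow at once. Moreover,
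$$
\mathbb E\|B\|_{2,1}\le\|Q-X\|_{2,1}+2.8\,\mathbb E\|Z-X\|_F^2\le(2+5.6\sqrt2)\,\vartheta(X)\le10\,\vartheta(X).\qquad∎
$$

The global exact penalty result now follows by averaging.

**Theorem 1.** Let $n\ge r\ge1$ and $\overline\rho=\min\{10\Gamma,\ L+50L_f\}$. Then
$$
f(X)+\overline\rho\,\vartheta(X)\ge f^*\qquad\forall X\in{\rm St}(n,r).\tag{3.4}
$$
For every $\rho>\overline\rho$, problems (1.1) and (1.2) have the same global minimizers.

*Proof.* Take $Y=X+U+B$ from Proposition 1. Since $Y$ is feasible, $f^*\le\mathbb Ef(Y)$. Lemma 1 and (3.1) give $f^*\le f(X)+10\Gamma\vartheta(X)$.

For the second constant, let $\varphi(d)=\min\{Ld^2/2,\,2L_fd\}$. This function is nondecreasing and $4L_f$-Lipschitz on $[0,\infty)$. By (2.1) and the definition of $L_f$,
$$
\begin{aligned}
f(Y)-f(X)&\le\langle\nabla f(X),U+B\rangle+\varphi(\|U+B\|_F)\\
&\le\langle\nabla f(X),U\rangle+\tfrac L2\|U\|_F^2+5L_f\|B\|_F.
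\end{aligned}
$$
Taking expectations gives $f^*\le f(X)+(L+50L_f)\vartheta(X)$. This proves (3.4).

If $\rho>\overline\rho$, then (3.4) gives $\Phi_\rho>f^*$ at every infeasible point, while $\Phi_\rho=f$ on $\mathcal S_+^{n,r}$. ∎

**Remark 1.** For nonnegative principal component analysis, $f(X)=-{\rm tr}(X^\top AX)$ with $A\succeq0$. Here one can take $L=0$, and $\Gamma\le2\|A\|$. Thus every $\rho>20\|A\|$ gives an exact penalty, for all $n$ and $r$.

To test sharpness when $n>r>1$, we use the curve
$$
X(t)=\begin{pmatrix}1-\epsilon&-\epsilon\\-\epsilon&1-\epsilon\\t&t\end{pmatrix},\qquad\epsilon=\frac{1-\sqrt{1-2t^2}}2,\quad0<t<\frac1{\sqrt2},\tag{3.5}
$$
a symmetric variant of the one in [8, Example 1]. Since $2\epsilon(1-\epsilon)=t^2$, it lies in ${\rm St}(3,2)$, and $\vartheta(X(t))=2\epsilon=t^2+O(t^4)$. We embed it in ${\rm St}(n,r)$ by adding a diagonal block $I_{r-2}$ and $n-r-1$ zero rows.

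**Proposition 2.** Let $n>r>1$ and $L,\ell>0$. Let $\rho^*(L,\ell)$ be the smallest constant that can replace $\overline\rho$ in (3.4) for all $f$ satisfying (2.1) and $L_f\le\ell$. Then
$$
\max\{L,\ell\}\le\rho^*(L,\ell)\le L+50\ell.
$$
Also, $10\Gamma$ in Theorem 1 cannot be replaced by $c\,\Gamma$ with $c<1$.

*Proof.* The upper bound is Theorem 1. For $f(X)=\ell X_{11}$ we have $f^*=0$. At $X=(-e_1,e_2,\ldots,e_r)$ we have $f=-\ell$ and $\vartheta=1$, so $\rho^*\ge\ell$. This also proves the last claim, since this $f$ satisfies (2.1) with constant zero, for which $\Gamma=\ell$.

Next fix a smooth $\omega:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$. For $0<\tau<1$, define $\chi(u)=u_1u_2\,\omega(\tau\log\|u\|)$ on $\mathbb R^2$, with $\chi(0)=0$. This function is smooth, has compact support, and equals $u_1u_2$ near zero. The product rule gives $\|\nabla^2\chi\|\le1+c_0\tau$, where $c_0$ depends only on $\omega$. Put
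$$
f(X)=-\frac{Lh^2}{1+c_0\tau}\,\chi(X_{31}/h,X_{32}/h).
$$
Then (2.1) holds, and $L_f\le\ell$ for small $h>0$. Since $X_{31}X_{32}=0$ on $\mathcal S_+^{n,r}$, we have $f^*=0$. For small $t$, however, $f(X(t))=-Lt^2/(1+c_0\tau)$. Letting $t\to0$ and then $\tau\to0$ gives $\rho^*\ge L$. ∎

The next theorem describes what happens when the gradient is less regular. In particular, continuous differentiability alone does not make (1.2) exact.

**Theorem 2.** Let $n>r>1$, $\alpha\in(0,1]$ and $q>0$. The penalty $f+\rho\,\vartheta^q$ on ${\rm St}(n,r)$ is exact for every $f$ with locally $\alpha$-Hölder gradient if and only if $q\le(1+\alpha)/2$.

*Proof.* For such an $f$, the argument of Section 2.1 gives (2.1) with its last term replaced by $L_\alpha\|Y-X\|_F^{1+\alpha}$, for some $L_\alpha$. The random point of Proposition 1 satisfies
$$
\mathbb E\|Y-X\|_F^2=2\langle X,X-\mathbb EY\rangle\le20\,\vartheta(X).
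$$
By Jensen's inequality,
$$
f^*\le f(X)+10L_f\vartheta(X)+L_\alpha\big(20\,\vartheta(X)\big)^{(1+\alpha)/2}.
$$
Since $\vartheta$ is bounded on ${\rm St}(n,r)$, the last two terms are at most a constant times $\vartheta(X)^q$ when $q\le(1+\alpha)/2$. Exactness follows as in Theorem 1.

Conversely, let $\psi(u)=u_1u_2\|u\|^{\alpha-1}$ with $\psi(0)=0$. Its gradient is homogeneous of degree $\alpha$ and smooth away from zero, hence $\alpha$-Hölder. The function $f(X)=-\psi(X_{31},X_{32})$ vanishes on $\mathcal S_+^{n,r}$. For any fixed $\rho$,
$$
f(X(t))+\rho\,\vartheta(X(t))^q=-2^{(\alpha-1)/2}t^{1+\alpha}+O(t^{2q}).
$$
This is negative for small $t$ when $2q>1+\alpha$. ∎

The algorithm of [8] uses two smooth penalties,
$$
\Theta_{\rho,0}(X)=f(X)+\rho\|N\|_F^2,\qquad\Theta_{\rho,\gamma}(X)=f(X)+\rho\sum_{i,j}h_\gamma(N_{ij}),
$$
where $h_\gamma(t)=\max_{0\le s\le1}(st-\gamma s^2/2)$ and $\gamma>0$. Their exactness is proved there under the no-zero-row assumption and a calmness condition. Without either hypothesis, Theorem 1 still bounds their error.

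**Corollary 1.** For $\rho>\overline\rho$ and $\gamma>0$,
$$
0\le f^*-\min_{{\rm St}(n,r)}\Theta_{\rho,0}\le\frac{nr\,\overline\rho^{\,2}}{4\rho},\qquad
0\le f^*-\min_{{\rm St}(n,r)}\Theta_{\rho,\gamma}\le\frac{nr\gamma\,\overline\rho^{\,2}}{2\rho}.
$$

*Proof.* Both penalty terms vanish on $\mathcal S_+^{n,r}$, which gives the lower bounds. For the upper bounds, combine (3.4) with $\rho t^2-\overline\rho t\ge-\overline\rho^{\,2}/(4\rho)$ and $\rho h_\gamma(t)-\overline\rho t\ge-\gamma\overline\rho^{\,2}/(2\rho)$. The latter follows by taking $s=\overline\rho/\rho$. ∎

## 4. Local minimizers of problem (1.2)

### 4.1. Local minimizers of (1.1) are preserved

Rounding only the small rows at random gives a local version of Theorem 1.

**Theorem 3.** Let $X^*$ be a local minimizer of (1.1), and let $\xi$ be its smallest positive entry. Then $X^*$ is a local minimizer of (1.2) for every $\rho>(5+1/\xi)\Gamma$.

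*Proof.* Let $I$ index the nonzero rows of $X^*$. For $i\in I$, let $l_i$ be the column of the positive entry in row $i$. Take $X\in{\rm St}(n,r)$ near $X^*$ and write $\theta=\vartheta(X)$. All $o(1)$ terms refer to $X\to X^*$.

For $i\in I$, put $Z_{i\cdot}=X_{il_i}e_{l_i}^\top$ and $\delta_i=p_i-X_{il_i}$. For $i\notin I$, put $Z_{i\cdot}=p_ie_k^\top$ with probability $P_{ik}/p_i$, or $Z_{i\cdot}=0$ if $p_i=0$. Let $Q=\mathbb EZ$.

For $i\in I$ we have $p_i^2-\|P_{i\cdot}\|^2\ge2X_{il_i}\delta_i$. Lemma 4 therefore gives
$$
\|Q-X\|_1=\theta+\sum_{i\in I}\delta_i\le(1+1/\xi+o(1))\,\theta,
$$
$$
\mathbb E\|Z-X\|_F^2\le V(X)+\|Q-X\|_F^2\le(2+o(1))\,\theta.
$$
All realizations of $Z$ tend to $X^*$ uniformly, and so do their column normalizations $Y\in\mathcal S_+^{n,r}$. Hence $f(Y)\ge f(X^*)$ when $X$ is close enough to $X^*$. Lemma 3, with constant $2$, gives $\|\mathbb EY-X\|_{2,1}\le(5+1/\xi+o(1))\theta$. By Lemma 1, $f(X^*)\le f(X)+\rho\theta$ for all $X\in{\rm St}(n,r)$ near $X^*$. ∎

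**Remark 2.** For comparison, the factor in the local bound of [8] is $2.1\sqrt r\,[1+3r(n-r)]/\xi$ when $n>r>1$, and zero rows are excluded there.

The order $1/\xi$ is necessary. Let $X^*$ have rows $(\sqrt{1-\xi^2},0)$, $(\xi,0)$ and $(0,1)$, with $\xi$ small, and let $f(X)=-\langle X^*,X\rangle-X_{22}$. Then $\Gamma=\sqrt2$ for $L=0$. Nearby feasible points have $X_{22}=0$, so $X^*$ is a local minimizer of (1.1). Rotating the last two rows to $(\xi\cos s,\sin s)$ and $(-\xi\sin s,\cos s)$ changes $\Phi_\rho$ by $(\rho\xi-1)s+O(s^2)$ for $s>0$. Thus $\rho\ge1/\xi$ is required.

### 4.2. Nearly feasible local minimizers of (1.2) are feasible

The random point of Proposition 1 need not lie in a given small neighborhood of $X$, so it cannot rule out infeasible local minimizers. We therefore use a different argument. The first-order conditions first restrict the sign pattern of such a point. We then construct a direction of negative curvature that preserves this pattern.

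**Theorem 4.** Let $\rho>20\sqrt n\,\Gamma$. Every local minimizer $X$ of (1.2) with $\vartheta(X)\le1/(20n)$ belongs to $\mathcal S_+^{n,r}$, and hence is a local minimizer of (1.1).

*Proof.* Suppose that $\theta:=\vartheta(X)>0$. Put $G=(\nabla f(X)-LX)/\rho$, whose columns have norm at most $0.05/\sqrt n$. By Lemma 1, $X$ is a local minimizer on ${\rm St}(n,r)$ of
$$
\Psi(Y)=\langle G,Y\rangle+\vartheta(Y).
$$
The function $\Psi$ is finite and convex, and the normal space at $X$ is $\{XM\mid M=M^\top\}$. The first-order condition says that this space contains the negative of a subgradient of $\Psi$ at $X$ [7, Theorem 8.15]. So there is a symmetric $M$ with
$$
S:=G+XM\in[0,1]^{n\times r},\qquad S_{ik}=1\ \text{ if }X_{ik}<0,\qquad S_{ik}=0\ \text{ if }X_{ik}>0.\tag{4.1}
$$
Then $M=X^\top(S-G)$. We have $\langle X_{\cdot j},S_{\cdot k}\rangle\in[-\theta,\sqrt n]$ and $\langle X_{\cdot k},S_{\cdot k}\rangle\in[-\theta,0]$. Hence, for all $j,k$,
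$$
-\frac{0.1}{\sqrt n}\le M_{jk}\le1.05\sqrt n,\qquad|M_{kk}|\le\frac{0.1}{\sqrt n}.\tag{4.2}
$$
Lemma 4 gives $V(X)\le0.11/n$.

**Step 1: a row with a negative entry has a dominant positive entry.** Suppose that $X_{ik}<0$. By (4.1) and (4.2),
$$
\sum_mP_{im}M_{mk}=1-G_{ik}+\sum_mN_{im}M_{mk}\ge1-0.05-0.005=0.945.\tag{4.3}
$$
Thus $p_i\ge0.9/\sqrt n$. Let $a=P_{ij}$ be a largest entry of the row, and put $\delta=p_i-a$. Since $p_i\delta\le p_i^2-\|P_{i\cdot}\|^2\le V(X)$,
$$
\delta\le0.125/\sqrt n,\qquad0.775/\sqrt n\le a\le1.
$$
For every $k$ with $X_{ik}<0$, (4.3) now gives $aM_{jk}\ge0.945-0.125\cdot1.05>0.8$. Hence $M_{jk}>1/2$.

On the other hand, if $m\ne j$ and $X_{im}>0$, then $S_{im}=0$, and
$$
aM_{jm}=-G_{im}+\sum_lN_{il}M_{lm}-\sum_{l\ne j}P_{il}M_{lm}\le\frac{0.05+0.0525+0.0125}{\sqrt n}.
$$
Hence $M_{jm}<1/2$.

**Step 2: such a row has no other positive entry.** Orthogonality of the columns gives
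$$
\sum_i\ \sum_{l<m,\ M_{lm}<1/2}X_{il}X_{im}=0.
$$
A nonnegative row contributes a nonnegative amount to this sum. Consider a row as in Step 1. The pairs containing $j$ contribute exactly $a\delta$, and the other pairs contribute at least $-\delta\nu_i$. Since $a>\theta\ge\nu_i$, every such row must have $\delta=0$.

Call a pair of distinct indices $\{j,k\}$ *linked* if $X_{ij}X_{ik}\ne0$ for some $i$. By orthogonality, each linked pair has a row in which this product is negative. Fix one such row $i(j,k)$. Let $a_{jk}=a_{kj}$ be its unique positive entry, and let $c(j,k)\in\{j,k\}$ be the column in which it is negative. By (4.3), every linked pair satisfies
$$
0.9/\sqrt n\le a_{jk}\le1,\qquad M_{jk}\ge0.9/a_{jk}.\tag{4.4}
$$

**Step 3: the orthogonality constraints are regular on the support of $X$.** Let $\mathcal V$ be the space of $n\times r$ matrices supported in the support of $X$. Let $\mathcal W$ be the space of symmetric $r\times r$ matrices supported on the diagonal and the linked pairs. The map $Y\mapsto Y^\top Y-I_r$ sends $\mathcal V$ into $\mathcal W$. Its derivative at $X$ is $\mathcal A(H)=X^\top H+H^\top X$.

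Define a norm on $\mathcal W$ and a linear map $T:\mathcal W\to\mathcal V$ by
$$
|C|_w=\sum_{\{j,k\}\text{ linked}}\frac{|C_{jk}|}{a_{jk}}+\frac12\sum_k|C_{kk}|,
$$
$$
T(C)=\sum_{\{j,k\}\text{ linked}}\frac{C_{jk}}{a_{jk}}\,e_{i(j,k)}e_{c(j,k)}^\top+\frac12X\,{\rm Diag}(C_{11},\ldots,C_{rr}).
$$
Then $\|T(C)\|_{2,1}\le|C|_w$. If a row vector $z$ is supported in the support of $X_{i\cdot}$, and $X_{ic}\neq0$, then
$$
|z^\top e_c^\top+e_cz|_w=|z_c|+\sum_{m\ne c,\ z_m\ne0}\frac{|z_m|}{a_{mc}}.\tag{4.5}
$$
For diagonal $D$ we have $\mathcal A(XD)=2D$. For $i=i(j,k)$ and $c=c(j,k)$, Step 2 gives
$$
\mathcal A(e_ie_c^\top)=a_{jk}(e_je_k^\top+e_ke_j^\top)-(N_{i\cdot}^\top e_c^\top+e_cN_{i\cdot}).
$$
By (4.4) and (4.5), the last term has norm at most $\theta\sqrt n/0.9\le1/18$. Consequently $|\mathcal AT(C)-C|_w\le|C|_w/18$. Thus $\mathcal AT$ is invertible, and its inverse has norm at most $18/17$. In particular, $\mathcal A:\mathcal V\to\mathcal W$ is onto.

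Let $H\in\mathcal V$ satisfy $\mathcal A(H)=0$. The implicit function theorem gives a curve $Y(t)=X+tH+o(t)$ in $\mathcal V\cap{\rm St}(n,r)$. For small $t$ it has the sign pattern of $X$, so $\vartheta(Y(t))=-\langle S,Y(t)\rangle$. With $\Delta=Y(t)-X$ we have $\mathcal A(\Delta)=-\Delta^\top\Delta$, and therefore
$$
\Psi(Y(t))-\Psi(X)=-\langle XM,\Delta\rangle=\tfrac12\langle M,\Delta^\top\Delta\rangle.
$$
Local minimality implies
$$
\langle M,H^\top H\rangle\ge0\qquad\text{for all }H\in\mathcal V\text{ with }\mathcal A(H)=0.\tag{4.6}
$$

**Step 4: a direction of negative curvature.** By Step 1, $p_i>\nu_i$ whenever $\nu_i>0$. The lower bound in Lemma 4 then gives $V(X)>0$. Hence some row $u=X_{i_0\cdot}$ has two positive entries $u_j$ and $u_k$. By Step 2, $u\ge0$.

For $c\in\{j,k\}$, (4.1) and (4.2) give
$$
\sigma_c:=\sum_{m\ne c}u_mM_{mc}=-G_{i_0c}-u_cM_{cc}\le0.15/\sqrt n.
$$
By (4.4), every term of this sum with $u_m>0$ is at least $0.9u_m/a_{mc}\ge0.9u_m$. In particular, $u_j\le\sigma_k/0.9$ and $u_k\le\sigma_j/0.9$. Using (4.2) for $m=c$, we also get $u_m|M_{mc}|\le0.15$ for all $m$.

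Put $H_0=e_{i_0}(e_j-e_k)^\top\in\mathcal V$. By (4.5),
$$
|\mathcal A(H_0)|_w\le\frac{2(\sigma_j+\sigma_k)}{0.9}\le\frac2{3\sqrt n}.
$$
Let $C=(\mathcal AT)^{-1}\mathcal A(H_0)$, $K=T(C)$ and $H=H_0-K$. Then $H\in\mathcal V$, $\mathcal A(H)=0$, and $|C|_w\le0.71/\sqrt n$.

Since $u\ge0$, the index $i_0$ is not among the rows fixed in Step 2. Hence $K_{i_0m}=u_mC_{mm}/2$ for all $m$. We obtain
$$
\begin{aligned}
\langle M,H_0^\top H_0\rangle&=M_{jj}+M_{kk}-2M_{jk}\le0.2-1.8=-1.6,\\
2|\langle M,H_0^\top K\rangle|&\le\sum_m(|M_{jm}|+|M_{km}|)\,u_m|C_{mm}|\le0.6\,|C|_w<0.43,\\
|\langle M,K^\top K\rangle|&\le1.05\sqrt n\,\|K\|_{2,1}^2<0.53.
\end{aligned}
$$
Therefore $\langle M,H^\top H\rangle<-1.6+0.43+0.53<0$, contradicting (4.6). ∎

Theorem 1 lets us replace the condition on $\vartheta(X)$ by a condition on the objective value. For example, $\upsilon$ below can be the value of $f$ at a feasible starting point.

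**Corollary 2.** Let $\upsilon\ge f^*$ and $\rho>20\sqrt n\,\Gamma+20n(\upsilon-f^*)$. Every local minimizer $X$ of (1.2) with $\Phi_\rho(X)\le\upsilon$ is a local minimizer of (1.1).

*Proof.* By (3.4), $(\rho-10\Gamma)\vartheta(X)\le\upsilon-f^*$. Thus $\vartheta(X)\le1/(20n)$, and Theorem 4 applies. ∎

Some restriction on $\vartheta(X)$ is necessary in Theorem 4, as Appendix A shows. The next example shows that local minimality cannot be weakened to stationarity.

**Example 1.** Let $(n,r)=(3,2)$ and $f(X)=-X_{31}-X_{32}$. For $\rho>0$, take $X=X(t)$ from (3.5) with $t=(\rho^2+2)^{-1/2}$. Then $1-2\epsilon=\rho t$, and
$$
\nabla f(X)+\frac1tX\begin{pmatrix}\epsilon&1-\epsilon\\1-\epsilon&\epsilon\end{pmatrix}=\rho\begin{pmatrix}0&1\\1&0\\0&0\end{pmatrix}=-\rho\nabla\vartheta(X).
$$
So $X$ is an infeasible stationary point of (1.2), and $\vartheta(X)\sim\rho^{-2}$ as $\rho\to\infty$.

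## 5. Conclusions

For objectives with Lipschitz gradient, zero rows do not obstruct exactness of the $\ell_1$ penalty. The worst-case threshold for $n>r>1$ lies between $\max\{L,L_f\}$ and $L+50L_f$, and the largest exact power for $\alpha$-Hölder gradients is $(1+\alpha)/2$. Exactness also holds for local minimizers near the feasible set. We do not claim that the absolute constants are best possible. We also do not know whether the factors $\sqrt n$ and $1/n$ in Theorem 4 are necessary.

## Appendix A. An infeasible local minimizer for all large $\rho$

Let $n=r=7$, with indices taken modulo $7$. Let $A_{i,i+d}=1$ for $d\in\{1,2,4\}$, with all other entries zero. Then $A+A^\top=ee^\top-I$ and $A^2=A+2A^\top$. These identities show that the classical weighing matrix $A-I$ gives an orthogonal matrix $X=(A-I)/2$.

Put $S=I+A^\top/2$. The matrix $X^\top S=(A+A^\top-I)/2$ is symmetric, so $\langle S,H\rangle=0$ for every tangent direction $H$ at $X$. The zero entries of $X$ are exactly the support of $A^\top$. Hence, for tangent $H$,
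$$
\vartheta'(X;H)=-\langle S,H\rangle+\frac12\sum_{X_{ij}=0}|H_{ij}|=\frac12\sum_{X_{ij}=0}|H_{ij}|.
$$
Suppose this vanishes, and write $H_{ij}=w_{ij}X_{ij}$. For $d\in\{1,2,4\}$, the supports of rows $i$ and $i+d$ meet exactly in columns $i+d$ and $i+2d$. The supports of these two columns meet exactly in those two rows. The tangent equations $XH^\top+HX^\top=0$ and $X^\top H+H^\top X=0$ therefore give
$$
w_{i,i+d}+w_{i+d,i+d}=w_{i,i+2d}+w_{i+d,i+2d},
$$
$$
w_{i,i+d}+w_{i,i+2d}=w_{i+d,i+d}+w_{i+d,i+2d}.
$$
Thus $w_{i,i+d}=w_{i+d,i+2d}$ and $w_{i,i+2d}=w_{i+d,i+d}$. It follows that $w$ is constant on the support of $X$. Since $\langle X,H\rangle=0$, we get $H=0$.

So $\vartheta'(X;H)>0$ for every nonzero tangent $H$. By convexity of $\vartheta$ and compactness of the unit sphere in the tangent space, there is $c>0$ such that $\vartheta(Y)\ge\vartheta(X)+c\|Y-X\|_F$ for all $Y\in{\rm St}(7,7)$ near $X$. For every $f$, the infeasible point $X$ is therefore a local minimizer of (1.2) whenever $\rho>L_f/c$.
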